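# Deep Fits in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

Every data set of size $n$ admits a linear fit with $p$ coefficients whose regression depth is at least $n/(p+1)$. We show that such a bound does not require a finite-dimensional model. Under a mild closedness condition, every model whose interpolation problem has Helly number $m$ contains a fit of depth at least $n/m$. In particular, any data set with $d$ regressors admits a convex fit of depth at least $n/(d+2)$ among all convex functions, and this constant is best possible. A fixed fraction is also attained by smooth functions, if the norm of the fit may exceed that of its competitors by a constant factor. Under the closedness condition alone, the pointwise median of three members of the model has depth at least $0.096\,n$, whatever the dimension. Finally we study the deepest convex regression, which has no tuning constant. For $d\le 2$ it attains the rate $n^{-2/(d+4)}$ when the regression function is convex and Lipschitz, the design has a bounded density on a cube, and the errors have median zero and a density bounded above and below near zero. The errors may be skewed and heteroskedastic, and part of the data may be arbitrary.

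KEY WORDS: Centerpoint; Convex regression; Finiteness principle; Helly number; Regression depth; Robust regression; Shape restriction.

## 1. INTRODUCTION

In this paper we show that deep fits exist in infinite-dimensional regression models. Rousseeuw and Hubert (1999) measured the depth of a fit by the number of observations that must be removed to turn it into a nonfit, and they proposed carrying this idea beyond linear models. Consider a data set $Z_n=\{(x_i,y_i);\ i=1,\dots,n\}\subset\mathcal X\times\mathbb R$ and a nonempty class $\mathcal F$ of real functions on $\mathcal X$, called the model. Write $r_i(f)=y_i-f(x_i)$. We use the global depth of Mizera (2002).

**Definition 1.** A function $f$ is a **nonfit** if some $g\in\mathcal F$ is strictly closer to every observation. The **depth** of $f$ is the least number of observations whose removal makes it a nonfit:

$$\operatorname{depth}(f,\mathcal F,Z_n)=\min_{g\in\mathcal F}\#\{i;\ |r_i(g)|\ge |r_i(f)|\}. \tag{1.1}$$

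Rousseeuw and Hubert conjectured that a linear model with $p$ coefficients always contains a fit of depth $\lceil n/(p+1)\rceil$, and showed that the fraction cannot be improved. The conjecture was proved by Amenta, Bern, Eppstein and Teng (2000) and by Mizera (2002). These proofs, like the later ones of Karasev (2008) and Schnider and Soberón (2023), lead to a bound in terms of the number of coefficients. A convex function fitted to $n$ points can have $n$ free values, so such a bound says nothing about convex regression. Halfspace depth is indeed known to degenerate in infinite dimensions (Chakraborty and Chaudhuri 2014).

Section 2 shows that the number of coefficients can be replaced by a different quantity: the number of observations needed to witness that an interpolation problem has no solution. This number is often finite for infinite-dimensional models.

Section 3 applies this to convex, quasiconvex, monotone, Lipschitz and smooth regression. For convex regression it determines the optimal constant in every dimension, which turns out to be the same as for hyperplanes.

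Section 4 considers models for which that number is large or infinite. There a pointwise median of a few members is deep, with a bound that does not depend on the model.

Section 5 gives convergence rates for the deepest convex regression. Section 6 compares our results with earlier work, and Section 7 lists what remains open. All proofs are in the Appendix.

## 2. DEPTH IN A GENERAL MODEL

### 2.1 Basic properties

Suppose that $\mathcal F$ is a convex set of functions and $f\in\mathcal F$. A competitor $g$ may then be replaced by $f+\eta(g-f)$ with a small $\eta>0$, which gives

$$\operatorname{depth}(f,\mathcal F,Z_n)=\min_{g\in\mathcal F}\#\{i;\ r_i(f)\,(g(x_i)-f(x_i))\le 0\}. \tag{2.1}$$

This expression involves only signs. When $\mathcal F$ consists of the affine functions it is the usual regression depth. For a distribution $H$ of $(x,y)$ we replace the count in (1.1) by the $H$-probability, and the minimum by an infimum.

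Some closedness is needed. If all $y_i=0$ and $\mathcal F$ consists of the positive constants, every member is a nonfit. Put $\mathcal F(Z_n)=\{(f(x_1),\dots,f(x_n));\ f\in\mathcal F\}$. We call $\mathcal F$ **regular** if, for every data set, $\mathcal F(Z_n)$ is either compact or a finite union of closed polyhedra.

### 2.2 The interpolation number

Take points $x_1,\dots,x_n$, not necessarily distinct, and compact intervals $I_1,\dots,I_n$. We say that $f$ *meets* $I_i$ if $f(x_i)\in I_i$.

**Definition 2.** Let $\mathcal F\subset\mathcal G$ be two models. The pair $(\mathcal F,\mathcal G)$ has **interpolation number** at most $m$ if the following holds for all such points and intervals: whenever each subfamily of at most $m$ intervals is met by a single member of $\mathcal F$, all $n$ intervals are met by a single member of $\mathcal G$.

Usually $\mathcal G=\mathcal F$, and then $m$ is a Helly number of the model. A larger $\mathcal G$ will be needed only for smooth functions.

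### 2.3 The maximal depth

**Theorem 1.** Let $\mathcal F$ be regular and let $(\mathcal F,\mathcal G)$ have interpolation number at most $m$.

(a) For every data set $Z_n$ there is an $f\in\mathcal G$ with

$$\operatorname{depth}(f,\mathcal F,Z_n)\ge\left\lceil \frac nm\right\rceil . \tag{2.2}$$

(b) Suppose also that $\mathcal X$ is a compact metric space and that $\mathcal G$ is a compact subset of $C(\mathcal X)$. Then for every distribution $H$ on $\mathcal X\times\mathbb R$ there is an $f\in\mathcal G$ with $\operatorname{depth}(f,\mathcal F,H)\ge 1/m$.

The model need not be convex, connected or finite-dimensional. The proof first constructs a *random* fit together with a tolerance for each observation.

**Lemma 1.** Let $\mathcal F$ be regular and $0<\alpha<1$. For every $Z_n$ there are numbers $t_1,\dots,t_n\ge0$ and a probability distribution $\nu$ on $\mathcal F(Z_n)$ such that

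(a) $\nu\{v;\ |y_i-v_i|>t_i\}\le\alpha$ for each $i$;

(b) every $g\in\mathcal F$ satisfies $|r_i(g)|\ge t_i$ for at least $\alpha n$ indices $i$.

This lemma is in essence known in the theory of voting (see Section 6), and we prove it for completeness. When $\alpha<1/m$, part (a) shows that any $m$ of the tolerances can be respected together. The interpolation number then yields one fit that respects all of them, and by (b) that fit is deep.

**Remark 1.** The argument uses only the order in which each observation ranks the fits. If $|r_i(f)|$ is replaced by the distance from a candidate location to a data point in $\mathbb R^p$, the intervals become balls and (1.1) becomes halfspace depth. Helly's theorem then gives the bound $n/(p+1)$ of Rado (1946).

## 3. SHAPE-RESTRICTED AND SMOOTH REGRESSION

### 3.1 Lower bounds

**Theorem 2.** Let $Z_n$ be any data set.

(a) Let $\phi:\mathcal X\to\mathbb R^p$, and let $\Theta\subset\mathbb R^p$ be a nonempty closed polyhedron or compact convex set. Let $\mathcal F$ consist either of the functions $\theta'\phi(x)$ with $\theta\in\Theta$, or of all finite maxima of such functions. Then some $f\in\mathcal F$ has depth at least $\lceil n/(p+1)\rceil$.

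(b) Let $\mathcal F$ consist of all convex functions on $\mathbb R^d$, or of all quasiconvex functions on $\mathbb R^d$. Then some $f\in\mathcal F$ has depth at least $\lceil n/(d+2)\rceil$.

(c) Let $\mathcal F$ consist of all nondecreasing functions on a partially ordered set, or of all $L$-Lipschitz functions on a metric space. Then some $f\in\mathcal F$ has depth at least $\lceil n/2\rceil$.

(d) For positive integers $s$ and $d$ there are constants $m$ and $A$, depending only on $s$ and $d$, with the following property. If $\mathcal F$ is the ball of radius $M$ in $C^{s-1,1}(\mathbb R^d)$, then some $f$ of norm at most $AM$ has $\operatorname{depth}(f,\mathcal F,Z_n)\ge\lceil n/m\rceil$.

The norm in (d) is the largest among the suprema of the derivatives of order less than $s$ and the Lipschitz constants of those of order $s-1$.

The first case of (a) contains the conjecture of Rousseeuw and Hubert. The second case says that the same bound survives when the model, and with it the set of competitors, is closed under maxima of any number of terms. Restricting the slopes through $\Theta$ covers, for instance, functions that are both convex and increasing.

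### 3.2 The optimal constant for convex regression

The observations that keep a convex function in place can be described explicitly. A **block** for a convex function $f$ is either a single observation with zero residual, or a set consisting of

* a *head* $i_0$, with positive residual, and
* a *body* $i_1,\dots,i_k$, with negative residuals and affinely independent design points,

such that for some positive weights $\lambda_j$ adding up to one,

$$x_{i_0}=\sum_j\lambda_jx_{i_j}\qquad\text{and}\qquad f(x_{i_0})=\sum_j\lambda_jf(x_{i_j}). \tag{3.1}$$

**Lemma 2.** The depth of a convex function $f$ among all convex functions is at most the size of any set of observations that intersects every block for $f$.

For example, a strictly convex function has depth zero if the $x_i$ are distinct and no residual vanishes. So even the true regression function will often be a nonfit. A deep fit has to pass through many observations or be affine over large groups of them.

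**Theorem 3.** For every $d\ge1$ and $\varepsilon>0$ there are arbitrarily large data sets $Z_n\subset\mathbb R^d\times\mathbb R$ at which every convex function has depth at most

$$\left(\frac1{d+2}+\varepsilon\right)n$$

among all convex functions.

Hence $1/(d+2)$ is the exact constant for convex regression. The extremal example for hyperplanes, the moment curve, is of no use here. For $d\ge2$ its design points are in convex position, so a convex function passes through all the data. Our example is instead self-similar, with a violation of convexity at each of many scales.

## 4. MEDIANS OF FITS

The interpolation number of a linear model grows with $p$, and other models have none. We can still obtain a deep fit if we step slightly outside the model. For odd $k$ put

$$c_k=\max_{0\le\alpha\le1}\big(\alpha-P[\operatorname{Bin}(k,\alpha)>k/2]\big).$$

**Theorem 4.** Let $\mathcal F$ be any regular model and let $k\ge3$ be odd. For every $Z_n$ there are $f_1,\dots,f_k\in\mathcal F$ whose pointwise median $h$ satisfies

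$$\operatorname{depth}(h,\mathcal F,Z_n)\ge c_kn .$$

Moreover,

$$c_3=\frac1{6\sqrt3}>0.096\qquad\text{and}\qquad c_k\ge\frac12-\frac{1+\frac12\sqrt{\log k}}{\sqrt k}.$$

Thus, for any data set in any dimension, there is a median of three hyperplanes which no hyperplane beats on more than 90.4% of the observations. For a single hyperplane the guaranteed depth $n/(p+1)$ vanishes as a fraction of $n$ when $p$ grows. The theorem applies equally to nonconvex models, such as sparse linear fits or any continuous parametrization over a compact set.

The limit $1/2$ cannot be raised. If all $x_i$ coincide, the $y_i$ are distinct and $\mathcal F$ contains the constants, then no function has depth above $(n+1)/2$.

## 5. THE DEEPEST CONVEX REGRESSION

A **deepest convex regression** $\hat f_n$ is any convex function on $\mathbb R^d$ that maximizes the depth among all convex functions. By Theorem 2 its depth is at least $n/(d+2)$ at every data set. It involves no bandwidth, number of pieces or scale estimate.

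Let the observations be independent copies of $(x,y)$ with $y=f_0(x)+e$. For positive constants $b$, $c$ and $t_0$, assume that

* $x$ has a density on $[0,1]^d$ which is bounded by $b$;
* given $x$, the error $e$ has median zero, and on $[-t_0,t_0]$ it has a density with values in $[c,b]$.

The conditional law of $e$ may otherwise depend on $x$ in any way, and it need not have moments. After the sample is drawn, at most $\varepsilon n$ observations are replaced by arbitrary points, which may include leverage points.

**Theorem 5.** Under these assumptions, for $0<t\le t_0$,

$$E\Big[\sup_{\hat f_n}P_x\big(|\hat f_n(x)-f_0(x)|>t\big)\Big]\le C\,\frac{\delta_n+\varepsilon}{t} \tag{5.1}$$

in each of the following cases.

(a) The function $f_0$ is convex and $L$-Lipschitz on $[0,1]^d$, with $\delta_n=n^{-2/(d+4)}$ for $d\le2$ and $\delta_n=n^{-2/(2d+3)}$ for $d\ge3$.

(b) The function $f_0$ is a maximum of $K$ affine functions, with $\delta_n=(K/n)^{1/2}$ for $d\le2$ and $\delta_n=(K/n)^{2/(d+3)}$ for $d\ge3$.

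Here $P_x$ refers to a new design point, $E$ is outer expectation, and the supremum is over all deepest convex regressions. The constant $C$ depends only on $d,b,c$ and, in (a), on $L$.

In particular, the median over $x$ of the absolute error is of order $\delta_n+\varepsilon$. For $d\le2$ the exponent in (a) is the one familiar from convex regression with Gaussian errors (Han and Wellner 2016). Part (b) shows that the same estimator adapts to an unknown number of pieces.

## 6. DISCUSSION

The closest earlier results are the linear depth bounds cited in Section 1 and the theorem of Greenberg (1979). The latter concerns voters with continuous convex preferences over a compact convex set of dimension $p$, and gives an alternative that is not beaten by more than a fraction $p/(p+1)$ of them. Theorem 1 replaces both convexity and dimension by a Helly number.

Lemma 1 belongs to a line of work on small winning committees. Lotteries that control the rank of every competitor are used by Charikar, Lassota, Ramakrishnan, Vetta and Wang (2025) and by Charikar, Ramakrishnan and Wang (2025), and arise as equilibria in Nguyen, Song and Lin (2025). They are related in spirit to the balanced games of Scarf (1967). Theorem 4 adapts the sampling argument of the committee papers to pointwise medians. Our contribution on the existence side is the passage from such a lottery to a *single* member of the model, its consequences in Theorem 2, and the matching construction of Theorem 3.

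Helly numbers also govern proper learning in classification (Bousquet, Hanneke, Moran and Zhivotovskiy 2020). Theorem 2(d) rests on the finiteness principle of Fefferman, Israel and Luli (2016). In the proof of Theorem 5 we compare the estimator with a piecewise affine function, against which all convex functions have simple sign patterns. This device was used for shape-restricted densities by Baraud and Birgé (2016). Rates for depth-based regression under contamination were obtained by Gao (2020).

## 7. FURTHER DEVELOPMENTS

Our existence proofs use a fixed point theorem and give no efficient algorithm. It would be useful to have an analog of the catline of Rousseeuw and Hubert for convex regression.

We do not know whether the factor $A$ in Theorem 2(d) can be taken equal to one, nor the best constants in that statement and in Theorem 4. We make no claim of optimality for the rates in Theorem 5 when $d\ge3$. Finally, Schnider and Soberón (2023) proved the partition conjecture of Rousseeuw and Hubert for hyperplanes. Its analog would ask for a convex function with $\lfloor n/(d+2)\rfloor$ disjoint blocks, and we leave this open.

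## APPENDIX

### Proof of Lemma 1

Write $L_i(v)=|y_i-v_i|$ for $v\in\mathbb R^n$.

*Reduction to a compact set.* There is a compact $V\subset\mathcal F(Z_n)$ such that each $v\in\mathcal F(Z_n)$ is dominated by some $\tilde v\in V$, meaning that $L_i(\tilde v)\le L_i(v)$ for all $i$. This is trivial when $\mathcal F(Z_n)$ is compact. Otherwise, intersect each polyhedron with each closed orthant having its apex at $(y_1,\dots,y_n)$. Every nonempty piece is the sum of a polytope and a cone of directions of that orthant. Dropping the component in the cone increases no $L_i$, so the union of the polytopes serves as $V$. It suffices to construct $\nu$ on $V$ and to verify (b) on $V$.

*Finite $V$.* For each $i$, list the $k_i$ distinct values of $L_i$ on $V$ in decreasing order. Let $\rho_i(v)\in\{0,\dots,k_i-1\}$ be the position of $L_i(v)$ in this list. For $s_i\in[0,k_i]$ define

$$w_i(v,s_i)=\min\{1,\max\{0,\,s_i-\rho_i(v)\}\},\qquad W(v,s)=\sum_{i=1}^n w_i(v,s_i).$$

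As $s_i$ runs from $0$ to $k_i$, the weight $w_i(v,s_i)$ increases continuously from $0$ to $1$. Hence for each distribution $\nu$ on $V$ the set

$$S_i(\nu)=\Big\{s_i;\ \sum_v\nu(v)\,w_i(v,s_i)=\alpha\Big\}$$

is a nonempty closed interval. Let $Q(s)$ be the set of distributions concentrated on the minimizers of $W(\cdot,s)$. The correspondence

$$(\nu,s)\mapsto Q(s)\times S_1(\nu)\times\dots\times S_n(\nu)$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\nu,s)$, and at that point

$$\min_vW(v,s)=\sum_v\nu(v)\,W(v,s)=\alpha n. \tag{A.1}$$

Since $\alpha>0$ we have $s_i>0$. Let $t_i$ be the value of $L_i$ in position $\lceil s_i\rceil-1$. If $L_i(v)>t_i$ then $w_i(v,s_i)=1$, which gives (a). If $L_i(v)<t_i$ then $w_i(v,s_i)=0$. Therefore $\#\{i;\ L_i(v)\ge t_i\}\ge W(v,s)$, and (A.1) gives (b).

*Compact $V$.* Take increasing finite sets $V_j$ whose union is dense in $V$, with corresponding $\nu^j$ and $t^j$. Along a subsequence, $t^j\to t$ and $\nu^j\to\nu$ weakly.

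For $\delta>0$ the set $\{L_i>t_i+\delta\}$ is open, and its $\nu^j$-probability is eventually at most $\alpha$. So its $\nu$-probability is at most $\alpha$, and (a) follows by letting $\delta\downarrow0$.

For $v\in\bigcup_jV_j$, one index set of size at least $\alpha n$ satisfies $L_i(v)\ge t_i^j$ for infinitely many $j$. Hence (b) holds at $v$. The set of points at which (b) holds is closed, so it contains $V$. ∎

### Proof of Theorem 1

(a) Choose $0<\alpha<1/m$ with $\alpha n>\lceil n/m\rceil-1$. Apply Lemma 1 and put $I_i=[y_i-t_i,\,y_i+t_i]$. Any $m$ of these intervals are met simultaneously with $\nu$-probability at least $1-m\alpha>0$, hence by a member of $\mathcal F$. So some $f\in\mathcal G$ meets all of them. Every $g\in\mathcal F$ then has

$$|r_i(g)|\ge t_i\ge|r_i(f)|$$

for at least $\alpha n$ indices. As the number of such indices is an integer, it is at least $\lceil n/m\rceil$.

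(b) Take data sets whose empirical distributions $H_n$ converge weakly to $H$, and let $f_n\in\mathcal G$ be given by (a). Along a subsequence, $f_n$ converges uniformly to some $f\in\mathcal G$. For $g\in\mathcal F$ and $\delta>0$, the closed set

$$\{(x,y);\ |y-g(x)|\ge|y-f(x)|-\delta\}$$

eventually has $H_n$-probability at least $1/m$. So its $H$-probability is at least $1/m$. Now let $\delta\downarrow0$. ∎

### Proof of Theorem 2

In each case we verify regularity and bound the interpolation number. Write $I_i=[l_i,u_i]$.

(a) For the functions $\theta'\phi$, regularity is clear and Helly's theorem in $\mathbb R^p$ gives $m\le p+1$.

For their maxima, $v\in\mathcal F(Z_n)$ if and only if there are $\theta_1,\dots,\theta_n\in\Theta$ with

$$v_i=\theta_i'\phi(x_i)\ge\theta_j'\phi(x_i)\qquad\text{for all }i,j.$$

Hence $\mathcal F(Z_n)$ is a polyhedron or is compact. Suppose that any $p+1$ intervals can be met. Fix $i$ and consider the convex sets

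$$C_i=\{\theta\in\Theta;\ \theta'\phi(x_i)\in I_i\},\qquad C_j=\{\theta\in\Theta;\ \theta'\phi(x_j)\le u_j\}\quad(j\ne i).$$

Any $p+1$ of them have a common point: take a maximum that meets the corresponding intervals, and select a term that attains it at $x_i$. By Helly's theorem some $\theta_i$ lies in all these sets. Then $\max_i\theta_i'\phi$ meets every interval.

(b) On a finite set, any convex function on $\mathbb R^d$ agrees with a finite maximum of affine functions. So the convex case is (a) with $\phi(x)=(x,1)$ and $\Theta=\mathbb R^{d+1}$.

In the quasiconvex case, suppose that any $d+2$ intervals can be met. Let $f(x)$ be the least $t\in\{u_1,\dots,u_n\}$ with $x\in\operatorname{conv}\{x_j;\ u_j\le t\}$, and put $f(x)=\max_ju_j$ if there is no such $t$. Then $f$ is quasiconvex and $f(x_i)\le u_i$.

If $f(x_i)<l_i$, Carathéodory's theorem places $x_i$ in the convex hull of at most $d+1$ points $x_j$ with $u_j<l_i$. No quasiconvex function meets those intervals together with $I_i$, a contradiction. So $m\le d+2$.

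The same construction with $l_i=u_i=v_i$ shows that $\mathcal F(Z_n)$ is described by the conditions $v_i\le\max_{j\in J}v_j$ whenever $x_i\in\operatorname{conv}\{x_j;\ j\in J\}$. This is a finite union of polyhedra.

(c) Suppose that any two intervals can be met. In the Lipschitz case, with metric $\varrho$, the function $\min_j(u_j+L\varrho(x,x_j))$ meets all of them. In the monotone case use $\max\{l_j;\ x_j\le x\}$, with the value $\min_jl_j$ when the set is empty. In both cases $\mathcal F(Z_n)$ is the polyhedron given by the pairwise constraints.

(d) By scaling the response we may take $M=1$. The Arzelà–Ascoli theorem shows that $\mathcal F(Z_n)$ is compact. We use Theorem 1 of Fefferman, Israel and Luli (2016), which provides $k$ and $A$, depending only on $s$ and $d$, such that the following holds:

> Let a closed convex set $J(x)\subset\mathbb R$ be given at each point $x$ of a finite subset of $\mathbb R^d$. Suppose that on any $k$ or fewer of these points, some function of $C^{s-1,1}$-norm at most 1 satisfies $f(x)\in J(x)$. Then some function of norm at most $A$ does so at all the points.

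Let $J(x)$ be the intersection of the intervals attached to $x$. It equals the intersection of at most two of them. Therefore $(\mathcal F,\mathcal G)$ has interpolation number at most $2k$, where $\mathcal G$ is the ball of radius $\max\{A,1\}$. ∎

### Proof of Lemma 2

Remove a set that intersects every block. Each remaining residual is nonzero. Let $J$ index the remaining negative residuals, and let $i$ be a remaining observation with positive residual. We claim that there is an affine function $a_i$ with

$$a_i(x_i)>f(x_i)\qquad\text{and}\qquad a_i(x_j)<f(x_j)\quad\text{for all }j\in J.$$

If $x_i\notin\operatorname{conv}\{x_j;\ j\in J\}$, this follows by separation. Otherwise, minimize $\sum_{j\in J}\lambda_jf(x_j)$ over all representations of $x_i$ as a convex combination of these points. The minimum is attained on an affinely independent support. It is at least $f(x_i)$ by convexity, and equality would produce a block. Linear programming duality thus gives an affine function that exceeds $f$ at $x_i$ and is at most $f$ on $J$. Lowering it slightly proves the claim.

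Let $g$ be the maximum of all the $a_i$ and of a constant below every $f(x_j)$, $j\in J$. Then $g$ is convex, and $g-f$ has the sign of the residual at every remaining observation. Now apply (2.1). ∎

### Proof of Theorem 3

Put $\kappa=1/(d+2)$. Call a data set of size $s$ *$\varepsilon$-shallow* if, for every convex $f$, some set of at most $(\kappa+\varepsilon)s$ observations intersects all blocks for $f$. A single observation is 1-shallow.

Let $N$ be a positive multiple of $d+2$, and put $\beta=1/((d+1)(d+2)+1)$. From an $\varepsilon$-shallow data set $Z$ with $\varepsilon\ge0$ we construct a larger one that is $\varepsilon'$-shallow, where

$$\varepsilon'=(1-\beta)\varepsilon+1/N. \tag{A.2}$$

After $k$ steps we have $\varepsilon\le(1-\beta)^k+1/(\beta N)$. The theorem then follows from Lemma 2 by taking $k$ and $N$ large.

*Construction.* Choose small open balls $B_0,\dots,B_d$ around the vertices of a simplex centered at the origin, such that

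* any choice of one point from each ball spans a simplex with $0$ in its interior;
* the convex hull of any $d$ of the balls does not contain $0$.

Let $Y$ exceed $\sup\|x\|^2$ over the balls. In each ball choose $N$ points. Call all these points $a_c$, and choose them so that any $d+2$ of the lifted points $(a_c,\|a_c\|^2)$ are affinely independent. Let $T_c(x)=2a_c'x-\|a_c\|^2$ be the tangent plane of the paraboloid at $a_c$.

For $0<\eta\le\delta$, *copy* $c$ is the image of $Z$ under

$$(x,y)\mapsto\big(a_c+\delta x,\ T_c(a_c+\delta x)+\eta y\big).$$

The new data set consists of the $(d+1)N$ copies, each of size $s$, and of $q=\kappa Ns$ *central* observations at $(0,Y)$. Its size is $n=(d+1)Ns+q$, so that $q/n=\beta$.

As $\delta\to0$, copy $c$ shrinks to $(a_c,\|a_c\|^2)$. We can therefore fix $\delta$ and $\gamma>0$ such that, for all $\eta\le\delta$:

1. each copy lies over its ball, and its responses are less than $Y$;
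2. no hyperplane of $\mathbb R^{d+1}$ intersects the convex hulls of $d+2$ copies;
3. every observation outside copy $c$ satisfies $y-T_c(x)\ge\gamma$.

The design points are now fixed. There are finitely many ways to write one of them as a convex combination, with positive weights, of affinely independent design points. Let $\mu>0$ be the least weight that occurs. Let $D$ be the largest absolute response in $Z$, and choose $\eta\le\delta$ with $2\eta D<\mu\gamma$.

*Blocks with a head in a copy.* By (3.1) and the signs of the residuals, the head and body of a block satisfy $y_{i_0}>\sum_j\lambda_jy_{i_j}$. Suppose that the head lies in copy $c$ and some body point does not. Then property 3 gives

$$\sum_j\lambda_j\big(y_{i_j}-T_c(x_{i_j})\big)\ge\mu\gamma-\eta D>\eta D\ge y_{i_0}-T_c(x_{i_0}).$$

Since $T_c$ is affine, this contradicts the previous inequality. So a block either lies within one copy, or has a central head, or is a single central observation.

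The blocks within copy $c$ correspond to the blocks in $Z$ for the convex function $x\mapsto(f-T_c)(a_c+\delta x)/\eta$. Hence they can all be intersected by $(\kappa+\varepsilon)s$ observations. A copy whose residuals are all negative contains no block.

Now fix a convex $f$. We show that at most

$$\kappa n+\varepsilon(d+1)Ns+(d+1)s \tag{A.3}$$

observations suffice to intersect all its blocks. Since $(d+1)Ns=(1-\beta)n$, this implies (A.2).

*Case $f(0)\ge Y$.* Over at least one ball, all residuals are negative. For otherwise we could select over each ball an observation with $f(x)\le y<Y$, and convexity would give $f(0)<Y$. Take all central observations, and treat the $dN$ copies over the other balls separately. This uses at most

$$q+dNs(\kappa+\varepsilon)=\kappa(d+1)Ns+\varepsilon dNs$$

observations, which is less than (A.3).

*Case $f(0)<Y$.* The central residuals are positive. If no block has a central head, treating each copy separately suffices.

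Otherwise, the body of such a block has exactly one point over each ball, so it spans a simplex with $0$ in its interior. By (3.1) and convexity, $f$ coincides on this simplex with an affine function $\ell$, and $\ell\le f$ everywhere. Because $f=\ell$ near $0$, the function $\ell$ is the same for all blocks with a central head. Their body points all satisfy $y<\ell(x)$.

Let $b_j$ be the number of copies over $B_j$ that lie entirely strictly below $\ell$. These copies have only negative residuals. By property 2, at most $d+1$ further copies contain a point strictly below $\ell$.

We can therefore intersect all blocks with a central head in two ways. We can take the $q$ central observations. Or, for any one $j$, we can take all copies over $B_j$ that contain a point strictly below $\ell$. The best of these choices uses at most

$$\min\{q,\,b_0s,\dots,b_ds\}+(d+1)s\ \le\ \kappa\Big(q+s\sum_jb_j\Big)+(d+1)s$$

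observations, because the minimum of $d+2$ numbers is at most their mean. The blocks within copies require at most

$$\Big((d+1)N-\sum_jb_j\Big)s(\kappa+\varepsilon)$$

more. The sum of these two bounds is at most (A.3). ∎

### Proof of Theorem 4

Fix $0<\alpha<1$, take $\nu$ and $t_i$ from Lemma 1, and draw $k$ vectors independently from $\nu$. If more than half of them lie within $t_i$ of $y_i$ in coordinate $i$, then so does their median. Hence the expected number of indices at which the median is farther than $t_i$ from $y_i$ is at most

$$n\,P[\operatorname{Bin}(k,\alpha)>k/2].$$

Fix an outcome that does not exceed this bound, and let $f_1,\dots,f_k\in\mathcal F$ have these vectors of values. By Lemma 1(b), their median has depth at least $\alpha n-nP[\operatorname{Bin}(k,\alpha)>k/2]$. Now optimize over $\alpha$.

For $k=3$ the expression to be maximized is $\alpha(1-\alpha)(1-2\alpha)$, which equals $1/(6\sqrt3)$ at $\alpha=(3-\sqrt3)/6$. For general $k$ take $\alpha=1/2-\sqrt{\log k/(4k)}$. Hoeffding's inequality then bounds the binomial probability by $k^{-1/2}$. ∎

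### Proof of Theorem 5

The letter $C$ denotes constants of the kind allowed in the theorem. Let $f$ be a maximum of $K$ affine functions, and let $\gamma$ be the supremum of $|f-f_0|$ on the cube. In case (b) take $f=f_0$. In case (a) we use the fact that for every $K$ one can achieve $\gamma\le CK^{-2/d}$ (Bronshtein and Ivanov 1975; Balázs, György and Szepesvári 2015).

Partition the cube into at most $K$ convex cells on which $f$ is affine. Let $\mathcal S$ be the class of Borel subsets of the cube whose intersection with each cell is convex. It contains the cube itself. For any convex $g$ and any real $u$, it also contains the sets $\{g<f+u\}$ and $\{g\le f+u\}$.

*Uniform deviations.* Let $P_n$ be the empirical distribution of the sample before contamination, and $P$ the distribution of $(x,y)$. For a fixed indicator function $w(x,y)$, let $D(w)$ be the supremum of $|(P_n-P)(w1_S)|$ over the sets $S\in\mathcal S$ and their complements. We claim that

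$$E\,D(w)\le C\rho,\qquad \rho=\begin{cases}(K/n)^{1/2},& d\le2,\\ (K/n)^{2/(d+3)},& d\ge3.\end{cases} \tag{A.4}$$

We may assume that $K\le n$. Put $a=\max\{d-1,1\}/2$. For $0<u\le1$, the convex subsets of a convex body can be covered by $\exp(Cu^{-a})$ brackets, each having at most $u$ times the volume of the body. For $d\ge2$ this is Corollary 2.7.9 of van der Vaart and Wellner (1996), and John's theorem makes the constant independent of the body. For $d=1$ it is elementary.

Combining the cells, we cover $\mathcal S$ by $\exp(CKu^{-a})$ brackets of probability at most $bu$. For $d\le2$ the $L^2$ bracketing integral is then at most $C\sqrt K$. The expected supremum of the empirical process is bounded by a constant times this integral (ibid., Theorem 2.14.2), which gives (A.4).

For $d\ge3$, apply Hoeffding's inequality to the endpoints of the brackets. This gives $E\,D(w)\le Cu+C(Ku^{-a}/n)^{1/2}$, and we take $u=\rho$.

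*The function $f$ is deep.* Put $u=t/2$ and assume for now that $\gamma\le u$, so that $\gamma+u\le t_0$. Let $w_1,\dots,w_4$ be the indicators of

$$y>f(x),\qquad y<f(x),\qquad f(x)-u<y<f(x),\qquad f(x)<y<f(x)+u,$$

and put $D=\sum_jD(w_j)$. Given $x$, the first two events each have probability at least $1/2-b\gamma$. The last two each have probability at least $cu$.

For a convex $g$, put $S=\{g<f\}$. The count in (2.1) includes every observation with $x\in S$ and $y>f(x)$, and every observation with $x\notin S$ and $y<f(x)$. At the contaminated sample, therefore,

$$\operatorname{depth}(f)/n\ \ge\ \tfrac12-b\gamma-D-\varepsilon. \tag{A.5}$$

*A function far from $f$ is not deep.* Let $h$ be any convex function and put $S=\{h\le f\}$. As competitor take $g=f+\eta$, where $\eta>0$ is smaller than every positive value of $h-f$ at the design points. The product $r_i(h)(g-h)(x_i)$ is positive on each of the following four disjoint sets of observations:

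* $x\in S$ and $y>f(x)$;
* $x\notin S$ and $y<f(x)$;
* $h(x)\le f(x)-u$ and $f(x)-u<y<f(x)$;
* $h(x)\ge f(x)+u$ and $f(x)<y<f(x)+u$.

Each condition on $x$ defines a member of $\mathcal S$ or the complement of one. By (2.1),

$$\operatorname{depth}(h)/n\ \le\ \tfrac12+b\gamma-cu\,P_x(|h-f|\ge u)+D+\varepsilon. \tag{A.6}$$

*Conclusion.* Every deepest convex regression is at least as deep as $f$. Combining (A.5) and (A.6), and using $\gamma\le u$, we obtain

$$P_x(|\hat f_n-f_0|>t)\ \le\ P_x(|\hat f_n-f|\ge u)\ \le\ \frac{4(b\gamma+D+\varepsilon)}{ct}.$$

By (A.4), the left side of (5.1) is at most $C(\gamma+\rho+\varepsilon)/t$. If instead $\gamma>t/2$, this bound holds trivially once $C\ge2$.

Since $\gamma=0$ in case (b), that case is proved. In case (a), take $K=\lceil n^{d/(d+4)}\rceil$ for $d\le2$ and $K=\lceil n^{d/(2d+3)}\rceil$ for $d\ge3$. ∎
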